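# Three treatment values suffice for causal inference under self-censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-censoring model, whether an outcome is recorded depends on the outcome itself, and treatment serves as a shadow variable. Nonparametric identification then relies on completeness or on an adjoint range condition. Both generally fail when treatment takes finitely many values and the outcome is continuous. We ask how many treatment values are needed when treatment shifts the outcome distribution, but the shifts, the shape of that distribution, and the visit mechanism are all unknown. The answer is three. Any three distinct shifts are identified for every error density with a locally integrable logarithm and every positive visit probability. If the shifts have an irrational ratio, the bridge function is identified as well, which identifies the means of longitudinal modified treatment policies under full-history confounding. We give a cross-fitted, asymptotically normal estimator of the shifts that solves no bridge equation. Over a class with no smoothness restriction on the visit probability, the minimax rate for the shifts is $1/\log n$ with two treatment values and $n^{-1/2}$ with three.

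## 1 Introduction

Health records contain an outcome only when a patient is seen, and patients often seek care because of the value that would be measured. Díaz (2026) develops longitudinal causal inference for this setting. The current treatment is a *shadow variable*: it may affect the next visit only through the next health state. Identification rests on an adjoint range condition.

Two examples in that paper point to a gap. One is a policy that raises an antihypertensive dose among finitely many levels, with blood pressure in the health state. The other shows that, for a binary treatment and a continuous state, the range condition forces a very special distribution. The paper suggests enriching the shadow variable with further treatments. This leaves open how many treatment values are enough.

With no further restriction, no finite number is enough (Example 1). The nonparametric literature assumes completeness (D'Haultfœuille, 2010; Chen, Malinsky and Bhattacharya, 2023; Zuo, Wang and Yang, 2026), assumes a range condition (Li, Miao and Tchetgen Tchetgen, 2023), or reports bounds (Chen, Simchi-Levi and Xiong, 2026). Point identification for a continuous outcome with a finite shadow variable is available under a parametric model for the outcome (Tang, Little and Raghunathan, 2003; Zhao and Shao, 2015) or for the missingness mechanism (Wang, Shao and Kim, 2014; Beppu and Morikawa, 2024).

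We leave both the outcome distribution and the missingness mechanism unspecified. We assume instead that treatment shifts the conditional distribution of the outcome. This is the classical several-sample location model, and a basic structural nested distribution model (Vansteelandt and Joffe, 2014).

The closest work we know is that of Zhang et al. (2016), who study additive-noise models under outcome-dependent selection. They require a continuously distributed cause and conditions on the noise law. Chen, Lin, Yao and Zhou (2017) estimate regression coefficients up to scale under such selection, again using continuous covariates.

Our results go beyond this work in three ways. First, three treatment values identify the effects, including their scale, with no exceptional error laws and no assumed relation between dose and effect. Second, the visit mechanism itself is identified unless the effects lie on a lattice, in which case we find its identified set. Third, we determine the minimax rates with two and with three treatment values. The rate results concern the shifts, and hence contrasts between policies that differ at the last treatment time. For general longitudinal policies we prove identification only.

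The argument has three steps. Ratios of complete-case densities cancel the visit probability. Two such ratios satisfy an integral identity at the true shifts. Finally, a false solution of this identity would make the log error density satisfy a convolution equation that no integrable density can satisfy.

The first two steps have precedents. The cancellation underlies the pseudo-likelihood of Tang et al. (2003) and the calibration of detectors from displaced images (Kuhn, Lin and Loranz, 1991). The identity has the form of the cross-relation used in blind channel identification (Xu et al., 1995). The third step is our main contribution. Our use of dense orbits to identify the bridge parallels D'Haultfœuille and Février (2015).

## 2 Observed data and causal model

We use the setting of Díaz (2026). At time $s$, the health state $C_s$ is recorded when the visit indicator $R_s$ equals one, and $R_1=1$. Treatment $A_s$ is always known and takes values in a finite set $\mathcal A$. At a missed visit it follows a known continuation rule. States are real valued, except where we discuss vector states in §3.2. The target $\theta(\bar d_t)$ is the mean of $C_{t+1}$ under a modified treatment policy $\bar d_t=(d_1,\ldots,d_t)$. We assume that the means under discussion exist.

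Under *observed-history adjustment*, the recorded history $H_t$ controls confounding. The usual identification formula (Díaz et al., 2023) is
$$
\theta(\bar d_t)=\mathsf E\big[\Omega_{t-1}\,m\{d_t(A_t,H_t),H_t\}\big],\qquad m(a,h)=\mathsf E(C_{t+1}\mid A_t=a,H_t=h). \tag{1}
$$
Here $\Omega_{t-1}$ is the product of the earlier ratios of policy to natural treatment probabilities. It is identified, whereas $m$ involves unrecorded outcomes.

Under *full-history adjustment*, confounding is controlled by $F_s=(C_1,A_1,\ldots,A_{s-1},C_s)$, and visits affect later variables only through treatment. The joint law is then generated by the law of $C_1$ and the kernels
$$
A_s\mid F_s,R_s,\qquad C_{s+1}\mid F_s,A_s,\qquad R_{s+1}\mid F_s,C_{s+1}. \tag{2}
$$
The policy mean is obtained by applying $d_s$ to each draw from the first kernel. The history $F_s$ is recorded on the event $J_s:=R_1\cdots R_s=1$.

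Both settings reduce to the study of one transition, which we write as $(H,A,C,R)$. In the first setting this is $(H_t,A_t,C_{t+1},R_{t+1})$ among patients seen at time $t$. In the second it is $(F_s,A_s,C_{s+1},R_{s+1})$ among patients with $J_s=1$. The observation is $O=(H,A,R,RC)$, and we write $g(a\mid h)=\mathsf P(A=a\mid H=h)$.

## 3 Causal effects with a three-valued shadow variable

### 3.1 Identification assumptions

**Assumption 1 (Shadow variable and positivity).** $\mathsf P(R=1\mid H,A,C)=\rho(C\mid H)>0$, and $g(a\mid H)>0$ for every $a\in\mathcal A$.

The true bridge function of Díaz (2026) is $\beta^0=1/\rho$. Let $p_a(y\mid h)$ be the density of $C$ given $A=a$ and $H=h$. The observed law is determined by, and determines, the law of $H$, the probabilities $g$, and the sub-densities
$$
q_a(y\mid h)=\rho(y\mid h)\,p_a(y\mid h).
$$
We suppress $h$ when working at a fixed history.

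**Example 1 (No finite number of treatments suffices in the unrestricted model).** Let $p_a$ be the $N(\psi_a,1)$ density, with distinct $\psi_a$, and let $\rho=1/2$. For a policy with treatment probabilities $g^d$, the adjoint range condition requires $y\sum_a g^d(a)p_a(y)$ to be a linear combination of the $p_a$. This fails for every policy, because the functions $e^{\psi_ay}$ and $ye^{\psi_ay}$ are linearly independent.

For the same reason, some bounded $\Delta$ has $\int\Delta p_a=0$ for all $a$ and $\int y\Delta(p_1-p_0)\ne0$. For small $\epsilon$, the densities $p_a(1+\epsilon\Delta)$ and the visit probability $\rho/(1+\epsilon\Delta)$ give the same observed law and a different treatment effect.

**Assumption 2 (Treatment shifts the distribution).** $p_a(y\mid h)=f\{y-\psi_a(h)\mid h\}$, where $\psi_0=0$ and $\log f(\cdot\mid h)$ is locally integrable.

Every positive continuous density qualifies, however skewed, multimodal or heavy tailed. The shifts, the error density and the visit probability may all depend arbitrarily on the history. The assumption may be imposed after a known transformation of $C$, such as the logarithm.

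**Assumption 3 (Three distinct effects).** At almost every history, the $\psi_a(h)$ take at least three values.

This is a condition on the observed law, since $\psi_a=\psi_b$ exactly when $q_a=q_b$. We label three such treatments $0,1,2$. They may be three doses, three drugs, or combinations of two binary drugs. They may also be sequences of one binary drug over two periods, provided that Assumptions 1 and 2 hold for the pair.

### 3.2 Identification

The log ratios
$$
\ell_a(y)=\log\frac{q_a(y)}{q_0(y)}=\log f(y-\psi_a)-\log f(y)
$$
are identified and do not involve $\rho$. Let $\Lambda_a(y)=\int_0^y\ell_a$. For a candidate value $v=(v_1,v_2)$ of $\psi=(\psi_1,\psi_2)$, define
$$
M(y;v)=\{\Lambda_1(y)-\Lambda_1(y-v_2)\}-\{\Lambda_2(y)-\Lambda_2(y-v_1)\}. \tag{3}
$$
Each log ratio is thus integrated over an interval whose signed length is the candidate effect of the other treatment.

**Theorem 1 (Identification from three treatment values).** *Under Assumptions 1–3, at almost every history,*
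$$
M(y;v)=0\ \text{ for all }y\in\mathbb R\quad\Longleftrightarrow\quad v=0\ \text{ or }\ v=\psi .
$$
*Consequently every $\psi_a(H)$, $a\in\mathcal A$, is identified in the model defined by Assumptions 1 and 2. With two treatment values, the shift is not identified in this model.*

The theorem imposes infinitely many equations on two unknowns, so Assumptions 1 and 2 are jointly refutable.

**Example 2 (Gaussian errors).** For the law in Example 1, $\ell_a(y)=\psi_a(y-\psi_a/2)$, and $M$ is affine in $y$. Its slope vanishes exactly when $v=s\psi$ for some $s$. Its intercept is then $s(s-1)\psi_1\psi_2(\psi_1-\psi_2)/2$, which vanishes only for $s\in\{0,1\}$. The analyst does not need to know that the errors are Gaussian.

The bridge equation $\mathsf E(R\beta\mid A,H)=1$ has an infinite-dimensional solution set here. The next result shows that Assumption 2 usually selects a single solution.

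**Theorem 2 (Identified set for the bridge).** *Under Assumptions 1–3, at almost every history, the error densities and bridges compatible with the observed law are exactly $(fw,\beta^0w)$, where*
$$
w\ge\rho,\qquad \int fw=1,\qquad \log w\in L^1_{\mathrm{loc}},\qquad w(\cdot-\psi_a)=w\ \text{ a.e. for all }a .
$$

1. *If some ratio $\psi_a/\psi_b$ is irrational, then $w=1$, so $f$ and $\beta^0$ are identified.*
2. *Otherwise the shifts generate a lattice $\delta\mathbb Z$ and $w$ is $\delta$-periodic. The law of $C$ given $A$ and $C \bmod\delta$ is identified.*

The ambiguity in the second case can be very small. Every compatible value of $\mathsf E(C\mid A=0)$ is an average of the means within residue classes. If the true $f$ is $N(0,\sigma^2)$, Poisson summation shows that these means equal $-\sigma^2\vartheta'(x)/\vartheta(x)$, where
$$
\vartheta(x)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2/\delta^2}\cos(2\pi jx/\delta).
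$$
For $\delta\le\sigma$, they lie in an interval shorter than $10^{-7}\sigma$.

**Corollary 1 (Longitudinal policies without a range condition).**

1. *Under observed-history adjustment, let two policies differ only at visits at time $t$. If Assumptions 1–3 hold for that transition, the difference of the policy means is identified as*
$$
\mathsf E\big[\Omega_{t-1}R_t\{\psi_{d_t(A_t,H_t)}(H_t)-\psi_{d_t'(A_t,H_t)}(H_t)\}\big].
$$
2. *Under full-history adjustment, let Assumptions 1–3 hold for every $s\le t$. Suppose that some ratio of shifts is irrational at almost every history. Then $\theta(\bar d_t)$ is identified for every modified treatment policy.*

Assumption 1 is more credible when the health state is rich, so vector states are important. Suppose first that $C=(W,Y)$ has density $p(w)f(y-\psi_a\mid w)$ given $A=a$. The components $W$ may have any dimension, may be missing together with $Y$, and may affect visits arbitrarily. The log ratios at each fixed $w$ have the form above, so Theorem 1 still identifies the shifts.

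Under a condition on the error law, treatment may shift every coordinate and may also affect visits directly.

**Proposition 1 (Vector states and direct effects on visits).** *Let $C\in\mathbb R^k$ satisfy Assumptions 2 and 3 with vector shifts. Replace the visit probability in Assumption 1 by $\kappa_A(H)\rho(C\mid H)>0$, with $\kappa$ unknown. Suppose that some partial derivative of the true $\log f$, of any order, is a nonzero integrable function. Then the shifts are identified.*

Derivatives are understood in the sense of distributions. The condition holds for every multivariate $t$ density, whose log has derivatives of order $k+1$ that decay as $|y|^{-k-1}$. Three treatment values can therefore suffice in any dimension. Some condition is needed, since Gaussian errors give a counterexample when $k\ge2$ (Appendix A.4).

### 3.3 Semiparametric estimation theory

We now take $\mathcal A=\{0,1,2\}$ and suppose that $\psi$ does not depend on $H$. The functions $f$, $\rho$ and $g$ may still depend on $H$. Redefine $\Lambda_a(y)=\mathsf E\int_0^y\ell_a(x\mid H)\,dx$, and define $M$ by (3). Let $\Psi$ be a compact subset of
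$$
\{v\in[-B,B]^2:\ v_1v_2(v_1-v_2)\neq0\}.
$$
For $L>0$, put $I=[-L,L]$ and $I^+=[-L-B,L+B]$.

**Assumption 4 (Regularity).** The vector $\psi$ is interior to $\Psi$. The function $\bar u(y)=\mathsf E\log f(y\mid H)$ is finite and continuous. The function $g$, the restrictions of the $q_a$ to $I^+$, and their estimates are uniformly bounded and bounded away from zero.

Write $\chi_{x,z}=1_{[x,\infty)}-1_{[z,\infty)}$, so that $\int\chi_{x,z}\varphi=\int_x^z\varphi$. Define
$$
\xi_a(y;O)=\int_0^y\log q_a(x\mid H)\,dx+\frac{1\{A=a\}}{g(a\mid H)}\left\{\frac{R\,\chi_{0,y}(C)}{q_a(C\mid H)}-y\right\}.
$$
Then $\Lambda_a(y)=\mathsf E\{\xi_a(y;O)-\xi_0(y;O)\}$. Hats denote evaluation at estimates $(\hat q,\hat g)$, and $\|\varphi\|^2=\sum_a\mathsf E\int_{I^+}\varphi_a(y,H)^2dy$.

**Proposition 2 (Second-order remainder).** *Under Assumption 4, for fixed $(\hat q,\hat g)$,*
$$
\sup_{y\in I^+}\big|\mathsf E\{\hat\xi_a(y;O)-\hat\xi_0(y;O)\}-\Lambda_a(y)\big|\ \lesssim\ \big(\|\hat\ell-\ell\|+\|\hat g-g\|\big)\,\|\hat q-q\|. \tag{4}
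$$

The visit probability enters only the last factor. One can estimate $\ell_a$ by classifying treatment among complete cases, because it is the log odds of $A=a$ against $A=0$ given $(R=1,C,H)$, minus the same log odds given $H$. Taking $\hat q_a=\hat q_0e^{\hat\ell_a}$ then lets accurate classifiers compensate for a rough visit probability.

### 3.4 Estimators

Divide $n$ independent observations into a fixed number of folds of equal size, and evaluate each $\hat\xi_a$ with nuisance functions fitted on the other folds (Chernozhukov et al., 2018). Let $\hat\Lambda_a=\mathbb P_n(\hat\xi_a-\hat\xi_0)$, form $\hat M$ by (3), and set
$$
\hat\psi\in\arg\min_{v\in\Psi}\int_I\hat M(y;v)^2\,dy .
$$

To describe its limit, let $\bar\ell_a(y)=\mathsf E\,\ell_a(y\mid H)$ and
$$
S(y)=\big(-\bar\ell_2(y-\psi_1),\ \bar\ell_1(y-\psi_2)\big)^\top,\qquad \Gamma=\int_I S S^\top .
$$
Define the vector-valued functions
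$$
\zeta_1(x)=-\Gamma^{-1}\!\int_I S(y)\chi_{y-\psi_2,y}(x)\,dy,\qquad 
\zeta_2(x)=\Gamma^{-1}\!\int_I S(y)\chi_{y-\psi_1,y}(x)\,dy,\qquad \zeta_0=-\zeta_1-\zeta_2 .
$$

**Theorem 3 (Asymptotic linearity).** *There is a finite $L_0$, depending only on $\bar u$ and $\Psi$, such that the following holds for every $L\ge L_0$. Suppose that Assumptions 1–4 hold, that $\|\hat q-q\|+\|\hat g-g\|=o_p(1)$, and that the right side of (4) is $o_p(n^{-1/2})$. Then $\Gamma$ is nonsingular and*
$$
\hat\psi-\psi=\mathbb P_nD+o_p(n^{-1/2}),\qquad 
D(O)=\frac1{g(A\mid H)}\left\{\frac{R\,\zeta_A(C)}{q_A(C\mid H)}-\int\zeta_A\right\}.
$$
*Thus $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\mathsf E DD^\top)$, and the plug-in covariance estimator is consistent. If $\bar u$ is real analytic, any $L>0$ may be used.*

The effect of a policy $d$ at this transition, $\mathsf E\{\psi_{d(A,H)}-\psi_A\}$, is estimated by $\mathbb P_n\{\hat\psi_{d(A,H)}-\hat\psi_A\}$. This estimator is asymptotically normal by the delta method. We make no claim of efficiency.

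## 4 Minimax rates with two and three treatment values

The failure with two treatment values in Theorem 1 uses a visit probability that tends to zero in the tails. A lower bound on $\rho$ can restore identification through the tails, in the manner of identification at infinity (Chamberlain, 1986). We now show how slowly this information accumulates.

Suppose that there is no history and that $A$ is uniform on $r$ values. Fix $B\ge4$. Let $\mathcal P_r$ consist of the laws satisfying Assumptions 1 and 2 for which:

- $\log f$ is $B$-Lipschitz and $\log f(y)\le B-|y|/B$;
- $\rho$ is any measurable function with values in $[1/B,1]$;
- $|\psi_a|\le B$, and $|\psi_a-\psi_b|\ge1/B$ for $a\ne b$.

**Theorem 4 (Minimax rates).** *As $n\to\infty$, with constants depending only on $B$,*
$$
\inf_{\hat\psi}\sup_{\mathcal P_2}\mathsf E|\hat\psi-\psi|\asymp\frac1{\log n},
\qquad
\inf_{\hat\psi}\sup_{\mathcal P_3}\mathsf E|\hat\psi-\psi|\asymp\frac1{\sqrt n}.
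$$
*The second rate is attained by an estimator with the following stability property. Suppose each true sub-density $q_a$ is within a factor $e^{\pm\eta}$ of that of a law in $\mathcal P_3$ with shifts $\psi$, where $\eta\le1$. Then $\mathsf E|\hat\psi-\psi|\lesssim n^{-1/2}+\eta$.*

A third treatment value therefore reduces the sample size needed for accuracy $\epsilon$ from exponential to quadratic in $1/\epsilon$. The estimator for three values uses outcomes in a fixed bounded window. The last statement covers small violations of either the shift model or the shadow-variable exclusion.

## 5 Conclusion

When treatment shifts a continuous outcome, three treatment values identify its effects under arbitrary self-censoring and allow root-$n$ estimation. Two values give only a logarithmic minimax rate, even with visit probabilities bounded away from zero. The information comes from the relation between complete-case likelihood ratios, which the bridge equation does not use. This is a design argument for adding a third arm or dose when informative missingness is expected.

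The price is Assumption 2, which the data can refute jointly with Assumption 1. We have not derived the efficiency bound, or inference that remains valid as two shifts merge. We have also not obtained rates for the policy means in Corollary 1(2). We expect those rates to depend on the smoothness of $f$ and on how well the ratio of shifts can be approximated by rationals.

## References

Beppu, K. and Morikawa, K. (2024). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. *Statistical Theory and Related Fields* 8.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

Chen, H., Simchi-Levi, D. and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.

Chen, J. M., Malinsky, D. and Bhattacharya, R. (2023). Causal inference with outcome-dependent missingness and self-censoring. *Uncertainty in Artificial Intelligence*. arXiv:2306.05511.

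Chen, K., Lin, Y., Yao, Y. and Zhou, C. (2017). Regression analysis with response-selective sampling. *Statistica Sinica* 27.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Díaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. *Journal of the American Statistical Association* 118.

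Kuhn, J. R., Lin, H. and Loranz, D. (1991). Gain calibrating nonuniform image-array data using only the image data. *Publications of the Astronomical Society of the Pacific* 103.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90.

Vansteelandt, S. and Joffe, M. (2014). Structural nested models and G-estimation: the partially realized promise. *Statistical Science* 29.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43.

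Zhang, K., Zhang, J., Huang, B., Schölkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *Uncertainty in Artificial Intelligence*.

Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *Journal of the American Statistical Association* 110.

Zuo, S., Wang, Y. and Yang, F. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

## A Proofs

### A.1 Auxiliary results

We say that a function on $\mathbb R$ *changes sign at most once* if it is nonnegative on one side of some $x_0\in[-\infty,\infty]$ and nonpositive on the other.

**Lemma 1 (Convolutions of a log density).** *Let $u$ be locally integrable, with $e^u$ integrable. Let $K\not\equiv0$ be continuous and compactly supported, and suppose that it changes sign at most once. Then $K*u$ is not constant.*

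*Proof.* Suppose that $K*u=c$, and let $K$ be supported in $[-b,b]$. Replacing $K$ by $-K$ if needed, assume $\kappa=\int K\ge0$. Reflecting both $K$ and $u$ if needed, assume that $K$ is nonnegative to the left of $x_0$ and nonpositive to its right.

The function $G(x)=\int_{-\infty}^xK$ first rises from zero and then falls to $\kappa$. Hence $G\ge0$ and $G\not\equiv0$. We also use the inequality
$$
u\le e^{\lambda}e^u-\lambda\qquad\text{for every }\lambda>0. \tag{5}
$$

Suppose that $\kappa=0$. Then $G$ has compact support and $(G*u)'=c$, so $G*u$ is affine. Since $(G*e^u)(y)\to0$ as $|y|\to\infty$, (5) gives
$$
\limsup_{|y|\to\infty}\,(G*u)(y)\le-\lambda\int G\qquad\text{for every }\lambda>0 .
$$
An affine function cannot tend to $-\infty$ in both directions.

Suppose that $\kappa>0$. For $T\ge2b$, integrating $K*u=c$ over $[0,T]$ gives
$$
cT=\int_{-b}^b\{\kappa-G(-z)\}u(z)\,dz+\int_b^\infty G(T-z)u(z)\,dz .
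$$
The first integral does not depend on $T$. By (5), the second is at most $e^\lambda\|G\|_\infty\int e^u-\lambda\kappa(T-2b)$. Dividing by $T$ and letting $T\to\infty$ gives $c\le-\lambda\kappa$ for every $\lambda>0$, which is impossible. ∎

For triples $(\psi_a)$ and $(v_a)$ of points of $\mathbb R^k$, indexed modulo 3, define the signed measure
$$
\nu=\sum_{a=0}^2\big(\delta_{\psi_{a+1}+v_a}-\delta_{\psi_a+v_{a+1}}\big).
$$

**Lemma 2 (Single crossing).** *Let $\psi_0,\psi_1,\psi_2$ be distinct.*

1. *$\nu=0$ if and only if $v_a$ or $v_a-\psi_a$ is constant in $a$.*
2. *If $k=1$, then $\nu=K''$ for a continuous, compactly supported $K$ that changes sign at most once.*

*Proof.* Relabelling the treatments changes at most the sign of $\nu$. Adding a constant to either triple translates $\nu$. We may therefore take $\psi_0=v_0=0$, so that
$$
\nu=\delta_{\psi_1}+\delta_{v_2}+\delta_{\psi_2+v_1}-\delta_{\psi_2}-\delta_{v_1}-\delta_{\psi_1+v_2}. \tag{6}
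$$

(1) The measure vanishes at $v=0$ and at $v=\psi$. Conversely, if $\nu=0$, the atom at $\psi_1$ must cancel. Since $\psi_1\ne\psi_2$, either $v_1=\psi_1$ or $v_2=0$. In the first case the remaining atoms give $\{v_2,\psi_1+\psi_2\}=\{\psi_2,\psi_1+v_2\}$, so $v_2=\psi_2$. In the second they give $\{0,\psi_2+v_1\}=\{\psi_2,v_1\}$, so $v_1=0$.

(2) Choose the labels so that $(\psi_1,\psi_2)=(-b,c)$ with $b,c>0$. Write $(v_1,v_2)=(-b',c')$, and put
$$
K=K_1-K_2,\qquad K_1=\chi_{-b,0}*\chi_{0,c'},\qquad K_2=\chi_{-b',0}*\chi_{0,c}.
$$
Since $\chi_{x,z}'=\delta_x-\delta_z$, expanding $K''$ gives (6).

If $b'c'\le0$, then $K_1$ and $-K_2$ share a constant sign. If $b',c'<0$, then $K_1\le0$ is supported in $(-\infty,0]$ and $-K_2\ge0$ is supported in $[0,\infty)$. The claim holds in both cases.

If $b',c'>0$, the two functions are trapezoids:
$$
K_1(x)=\min(x+b,\ c'-x,\ m_1)_+,\qquad K_2(x)=\min(x+b',\ c-x,\ m_2)_+,
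$$
where $m_1=\min(b,c')$ and $m_2=\min(b',c)$. Exchanging $(b,c)$ with $(b',c')$ exchanges $K_1$ and $K_2$, so assume $m_1\ge m_2$. Then $b\ge b'$ or $c'\ge c$.

If $b\ge b'$, then $K(x)<0$ implies
$$
c'-x<\min(x+b',\ c-x,\ m_2).
$$
This inequality persists as $x$ increases, so $K\le0$ to the right of any point at which $K<0$. If $c'\ge c$, then $K(x)<0$ implies $x+b<\min(x+b',c-x,m_2)$. This persists as $x$ decreases, so $K\le0$ to the left of any such point. ∎

For any locally integrable $u$, put $\ell_a=u(\cdot-\psi_a)-u$ and define $M$ by (3). If $U$ is an antiderivative of $u$, then $\Lambda_a=U(\cdot-\psi_a)-U$ up to a constant. Substitution gives
$$
M(\cdot\,;v)=\nu*U=(K*u)'.
$$
By Lemmas 1 and 2, whenever $e^u$ is integrable and $0,\psi_1,\psi_2$ are distinct,
$$
M(\cdot\,;v)\equiv0\quad\Longleftrightarrow\quad v\in\{0,\psi\}. \tag{7}
$$

**Lemma 3 (Stability on a bounded window).** *Let $\mathcal U$ be a family of continuous functions that is compact under locally uniform convergence, with $e^u$ integrable for each $u\in\mathcal U$. There are $L_0<\infty$ and $c_0>0$ such that*
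$$
\int_{-L_0}^{L_0}|M(y;v)|\,dy\ge c_0|v-\psi|\qquad\text{for all }u\in\mathcal U\text{ and }\psi,v\in\Psi .
$$
*If $\mathcal U$ consists of one real analytic function, any $L_0>0$ may be used.*

*Proof.* Otherwise there are $u^{(j)},\psi^{(j)},v^{(j)}$ with
$$
\int_{-j}^j|M^{(j)}(y;v^{(j)})|\,dy<|v^{(j)}-\psi^{(j)}|/j .
$$
Pass to a subsequence along which they converge to $u,\psi,v$. Then $M(\cdot\,;v)\equiv0$. Since $0\notin\Psi$, (7) gives $v=\psi$.

Along a further subsequence, $(v^{(j)}-\psi^{(j)})/|v^{(j)}-\psi^{(j)}|$ converges to a unit vector $(z_1,z_2)$. We have $M^{(j)}(\cdot\,;\psi^{(j)})=0$ and $\nabla_vM=(-\ell_2(y-v_1),\ell_1(y-v_2))$. Dividing by $|v^{(j)}-\psi^{(j)}|$ and taking limits therefore gives
$$
z_1\ell_2(y-\psi_1)=z_2\ell_1(y-\psi_2)\qquad\text{for all }y. \tag{8}
$$

This is a nontrivial linear relation among three distinct translates of $u$, and its coefficients sum to zero. One translate is therefore a convex combination of the other two. For the corresponding translates of $e^u$, suitably numbered, and some $p\in[0,1]$,
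$$
f_0=f_1^{\,p}f_2^{\,1-p}\le pf_1+(1-p)f_2 .
$$
Both ends have the same finite integral, so equality holds. Hence two distinct translates coincide. This makes $e^u$ periodic, contradicting its integrability.

In the analytic case, run the same argument on a fixed window. Both $M=0$ and (8) extend from the window to $\mathbb R$. ∎

**Lemma 4 (Histogram estimates).** *In the setting of §4, let $T\ge1$ and suppose that every $q_a\ge\underline q>0$ on $[-T-1,T+1]$. Use bins of width $\gamma=n^{-1/2}$. Let $N_{aj}$ count the observations with $A=a$, $R=1$ and $C$ in bin $j$. Set $\hat\ell_a=\log\{(N_{aj}+1)/(N_{0j}+1)\}$ on that bin, and $\hat\Lambda_a(y)=\int_0^y\hat\ell_a$. Then*
$$
\sup_{|y|\le T}\mathsf E|\hat\Lambda_a(y)-\Lambda_a(y)|\lesssim \frac{T}{\underline q\sqrt n}.
$$
*Under the perturbation in Theorem 4, the bound holds for the unperturbed $\Lambda_a$ with $2\eta T$ added.*

*Proof.* Let $N$ be binomial with mean $m$, and put $x=(N+1)/m$. Then $\mathsf Ex=1+1/m$ and $\mathsf E(1/x)\le1$. Since $0\le x-1-\log x\le x+1/x-2$,
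$$
\mathsf E\left|\log\frac{N+1}{m}-\frac{N-m}{m}\right|\le\frac2m. \tag{9}
$$

The means $m_{aj}$ of the counts are at least $\underline m=n\gamma\underline q/3$. The ratio $m_{aj}/m_{0j}$ lies between the extremes of $q_a/q_0$ on the bin. As $\ell_a$ is $2B$-Lipschitz, $\log(m_{aj}/m_{0j})$ is within $2B\gamma+2\eta$ of $\ell_a$ throughout the bin. No smoothness of $\rho$ is used.

After integration, the remainders in (9) contribute at most $4T/\underline m$. Each of the two linear terms has the form $\sum_jc_j(N_{aj}-m_{aj})/m_{aj}$, with $|c_j|\le\gamma$ and $\sum_j|c_j|\le T$. It is a centered sum over independent observations, with variance at most $\sum_jc_j^2/m_{aj}\le\gamma T/\underline m$. Adding these bounds and using $\underline q\le1\le T$ proves the lemma. ∎

### A.2 Proof of Theorem 1

The equivalence is (7) with $u=\log f$. Another law in the model with the same $q_a$ has the same $M$, and its shifts $\tilde\psi$ satisfy $M(\cdot\,;\tilde\psi)\equiv0$. Since $q_1\ne q_0$, we have $\tilde\psi\ne0$, and hence $\tilde\psi=\psi$. For any further treatment $a$, either $q_a\in\{q_0,q_1\}$, which determines $\psi_a$, or the same argument applies to the treatments $0,1,a$.

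For two treatment values, let $V,V'$ be independent and uniform on $[-1/2,1/2]$, and put $\phi_s(y)=\mathsf E|y+sV|$. For $s=1+\epsilon\in(1,2]$, define densities
$$
p_0,p_1\ \propto\ \exp\{-\phi_s(y\pm\tfrac12)\},\qquad 
\tilde p_0,\tilde p_1\ \propto\ \exp\{-\phi_1(y\pm\tfrac s2)/s\}, \tag{10}
$$
with the plus sign for treatment $0$. The first pair has shift $1$ and the second has shift $s$. Both pairs have log likelihood ratio $\mathsf E\,\mathrm{sign}(y+sV+V')$. Hence $w=\tilde p_a/p_a$ does not depend on $a$.

We have
$$
|\phi_s(y+\tfrac12)-\phi_1(y+\tfrac s2)|\le\epsilon,\qquad 0\le(1-1/s)\phi_1(y+\tfrac s2)\le\epsilon(|y|+2).
$$
The logarithms of the two normalizing constants are Lipschitz in $s$ and agree at $s=1$. Thus, for an absolute constant $c_1$,
$$
-c_1\epsilon\le\log w(y)\le c_1\epsilon(1+|y|). \tag{11}
$$
For small $\epsilon$, both $\rho=1/2$ and $\tilde\rho=1/(2w)$ take values in $(0,1]$. They satisfy $\rho p_a=\tilde\rho\tilde p_a$, so the two observed laws coincide. ∎

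### A.3 Proofs of Theorem 2 and Corollary 1

By Theorem 1, a compatible law has the true shifts. Write its error density as $fw$. Equality of the $q_0$ forces its visit probability to be $\rho/w$. Equality of the other $q_a$ is then equivalent to $w(\cdot-\psi_a)=w$. The remaining conditions on $w$ say that the new pair belongs to the model.

Translation is continuous on $L^1_{\mathrm{loc}}$, so the periods of $\log w$ form a closed subgroup of $\mathbb R$. If two shifts have an irrational ratio, this subgroup is $\mathbb R$. Then $w$ is constant, and normalization gives $w=1$. Otherwise the invariance condition is $\delta$-periodicity. Each $p_a$ is then multiplied by a function of $C\bmod\delta$, which leaves the stated conditional law unchanged.

The first part of the corollary follows from (1), Theorem 1, and $m(a,h)=m(0,h)+\psi_a(h)$.

For the second part, Theorem 2 identifies the last two kernels in (2) at almost every history on $J_s=1$. The treatment kernel is observed on that event when $R_s=1$ and is known when $R_s=0$. Since all visit and treatment probabilities in Assumption 1 are positive, the law of $F_s$ under any policy is absolutely continuous with respect to its law given $J_s=1$. All kernels that define $\theta(\bar d_t)$ are therefore identified. ∎

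### A.4 Proof of Proposition 1

Now $\ell_a=u(\cdot-\psi_a)-u+\log(\kappa_a/\kappa_0)$, where $u=\log f$. The shifts $v$ of any compatible law satisfy
$$
\ell_1-\ell_1(\cdot-v_2)=\ell_2-\ell_2(\cdot-v_1),
$$
because differences commute and the constants cancel. In terms of the true $u$, this says that $\nu*u=0$.

Differentiating and taking Fourier transforms gives $\hat\nu\cdot\widehat{\partial^\alpha u}=0$, where $\partial^\alpha u$ is the derivative in the statement. The second factor is continuous and is nonzero on an open set. The first is real analytic, so $\nu=0$. By Lemma 2(1), $v\in\{0,\psi\}$. If $v=0$, then $\ell_1$ is constant and $f(\cdot-\psi_1)=f$, which is impossible. Further treatments are handled as in A.2, with proportional sub-densities in place of equal ones. ∎

For the Gaussian counterexample, take $p_a=N(\psi_a,I_k)$ with $\psi_1,\psi_2$ linearly independent, and $\rho=1/2$. Choose $\mu$ with $\psi_a^\top\mu=-|\psi_a|^2/2$ for $a=1,2$. The densities
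$$
\tilde p_a=N\{\epsilon\mu+(1+\epsilon)\psi_a,\ (1+\epsilon)I_k\}
$$
have the same likelihood ratios and different shifts. Their common ratio $w=\tilde p_a/p_a$ satisfies $\log w\ge-\epsilon(|\mu|^2+k)/2$. For small $\epsilon>0$, the visit probability $1/(2w)$ therefore reproduces the observed law.

### A.5 Proof of Proposition 2

Let $b_a=\log(\hat q_a/q_a)$ and $\varphi(x)=x+e^{-x}-1$. Conditioning on $H$ gives
$$
\mathsf E\{\hat\xi_a(y;O)-\xi_a(y;O)\}
=\mathsf E\int_0^y\left[\varphi(b_a)+\left\{\frac{g(a\mid H)}{\hat g(a\mid H)}-1\right\}(e^{-b_a}-1)\right]dx .
$$
Subtract the same expression for $a=0$. The $b_a$ are bounded, $\varphi'(0)=0$, and $b_a-b_0=\hat\ell_a-\ell_a$. Hence
$$
|\varphi(b_a)-\varphi(b_0)|\lesssim|\hat\ell_a-\ell_a|\,(|b_a|+|b_0|).
$$
Since $|b_a|\lesssim|\hat q_a-q_a|$, the Cauchy–Schwarz inequality gives (4). ∎

### A.6 Proof of Theorem 3

Jensen's inequality gives $\int e^{\bar u}\le1$, and $\bar\ell_a=\bar u(\cdot-\psi_a)-\bar u$. Lemma 3 applies with $\mathcal U=\{\bar u\}$. For $L\ge L_0$ it gives
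$$
\|M(\cdot\,;v)\|_{L^2(I)}\gtrsim|v-\psi|,\qquad v\in\Psi. \tag{12}
$$
Since $M(\cdot\,;v)=S^\top(v-\psi)+o(|v-\psi|)$ in $L^2(I)$, the matrix $\Gamma$ is positive definite.

Condition on the training data for a fold. The centered average of $\hat\xi_a-\xi_a$ over that fold has expected squared $L^2(I^+)$ norm at most a constant times $(\|\hat q-q\|^2+\|\hat g-g\|^2)/n$. Together with Proposition 2, this yields
$$
Z_n:=\sqrt n(\hat\Lambda_a-\Lambda_a)_{a=1,2}=\sqrt n(\mathbb P_n-\mathsf P)(\xi_a-\xi_0)_{a=1,2}+o_p(1)
$$
in $L^2(I^+)^2$. The Hilbert-space central limit theorem shows that $Z_n$ is tight.

Let $\mathcal M_v$ be the linear map from $(\Lambda_1,\Lambda_2)$ to $M(\cdot\,;v)\in L^2(I)$. These maps are uniformly bounded and strongly continuous in $v$. By (12) and the definition of $\hat\psi$,
$$
\sqrt n|\hat\psi-\psi|\lesssim\sup_{v\in\Psi}\|\mathcal M_vZ_n\|_{L^2(I)}=O_p(1).
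$$
Strong convergence of uniformly bounded operators is uniform on compact sets. Hence, uniformly over bounded $z$,
$$
\sqrt n\,\hat M(\cdot\,;\psi+z/\sqrt n)=\mathcal M_\psi Z_n+S^\top z+o_p(1).
$$

The squared norm of the leading term is minimized at $z_n=-\Gamma^{-1}\int_IS\,\mathcal M_\psi Z_n$. Since $\psi$ is interior to $\Psi$, this point is feasible with probability tending to one. Comparing the criterion at $z_n$ and at $\hat z=\sqrt n(\hat\psi-\psi)$ gives $(\hat z-z_n)^\top\Gamma(\hat z-z_n)=o_p(1)$.

It remains to evaluate $z_n$. The map $\mathcal M_\psi$ annihilates the log-density terms of $\xi_a-\xi_0$ at each $H$, by Theorem 1. Applying $\chi_{0,y}-\chi_{0,y-x}=\chi_{y-x,y}$ to the other terms gives $z_n=\sqrt n\,\mathbb P_nD+o_p(1)$. The function $D$ is bounded and has mean zero.

Finally, estimate $S$ from $\hat\psi$ and the cross-fitted averages of $\hat\ell_a(\cdot\mid H_i)$. This estimate converges in $L^2(I)$, so the resulting $\hat\zeta_a$ converge uniformly. Therefore $\mathbb P_n|\hat D-D|^2=o_p(1)$, which gives consistency of the covariance estimator. ∎

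### A.7 Proof of Theorem 4

Let $\mathcal U$ be the set of admissible log densities. The tail bound and $\int e^u=1$ imply that each $u$ exceeds a fixed constant somewhere in a fixed interval. The Lipschitz condition then gives
$$
u(y)\ge-c_2-B|y|, \tag{13}
$$
with $c_2$ depending only on $B$. By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal U$ is compact under locally uniform convergence.

**Three values, upper bound.** Let $\Psi$ be the set of admissible shifts, and take $L=\max(L_0,1)$ with $L_0$ from Lemma 3. Form $\hat M$ from the estimates in Lemma 4, and let $\hat\psi$ minimize $\int_I|\hat M(y;v)|\,dy$ over $\Psi$. Then
$$
c_0|\hat\psi-\psi|\le2\sup_{v\in\Psi}\int_I|\hat M(y;v)-M(y;v)|\,dy\le4\sum_{a=1}^2\int_{I^+}|\hat\Lambda_a-\Lambda_a| .
$$
By (13), the $q_a$ are uniformly bounded below on the required window, including under the perturbation. Lemma 4 gives $\mathsf E|\hat\psi-\psi|\lesssim n^{-1/2}+\eta$.

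**Three values, lower bound.** Take standard Laplace errors and $\rho=1/2$, with shifts $(1,2)$ or $(1,2+n^{-1/2})$. The Kullback–Leibler divergence between the two samples is at most $1/2$. Le Cam's two-point bound gives a risk of order at least $n^{-1/2}$.

**Two values, upper bound.** Let $T=(\log n)/(4B)$. The Lipschitz condition and the bounds on $u(0)$ give
$$
\Lambda_1(T)=\int_{-\psi_1}^0u-\int_{T-\psi_1}^Tu=-\psi_1u(T)+O(1).
$$
For large $n$, the tail bound gives $u(T)\le-T/(2B)$. By (13), Lemma 4 applies with $\underline q\gtrsim n^{-1/4}$, so $\mathsf E|\hat\Lambda_1(T)-\Lambda_1(T)|=o(1)$.

Let $N$ count the observations with $A=0$, $R=1$ and $C\in[T,T+1]$, and let $m=\mathsf EN$. Since $\rho\in[1/B,1]$, we have $\log(m/n)=u(T)+O(1)$ and $m\gtrsim n^{3/4}$. Define
$$
\hat u=\min\big[\log\{(N+1)/n\},\ -T/(2B)\big],\qquad \hat\psi_1=-\hat\Lambda_1(T)/\hat u .
$$
By (9), $\mathsf E|\hat u-u(T)|=O(1)$. Consequently
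$$
\mathsf E|\hat\psi_1-\psi_1|\le\frac{2B}{T}\,\mathsf E|\hat\Lambda_1(T)+\psi_1\hat u|=O(1/\log n),
$$
uniformly over $\mathcal P_2$.

**Two values, lower bound.** Use the densities in (10), with $T=4\log n$ and $\epsilon=(\log2)/\{c_1(1+T)\}$. Their logarithms are $1$-Lipschitz and at most $1-|y|/2$, because $|y|\le\phi_s(y)\le|y|+1/2$.

Take $\rho=1/2$, and let $\tilde\rho$ be $1/(2w)$ truncated to $[1/4,1]$. Both laws belong to $\mathcal P_2$. By (11), no truncation occurs for $|y|\le T$, so their sub-densities agree there. The total variation distance between the two observed laws is therefore $O(e^{-T/2})=O(n^{-2})$, and that between the two samples tends to zero. The shifts differ by $\epsilon\asymp1/\log n$, so Le Cam's two-point bound completes the proof. ∎
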